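# The Non-Preemptive Polymatroid Lifetime Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lifetime problem behind the Polymatroid Steiner Problem, $n$ sensors with arbitrary batteries must keep a base of a polymatroid spanned for as long as possible. The linear programming approach may switch a sensor on and off many times. We study *non-preemptive* schedules, in which each sensor is switched on at most once.

For single-hop networks and every matroid, we give a deterministic polynomial-time algorithm whose lifetime is at least half the preemptive optimum. The lifetime is also at least the preemptive optimum minus the largest battery. Both bounds are tight, and the theorem extends Edmonds' base packing theorem to elements of unequal durations. For single-hop networks and a polymatroid of rank $k$ with element ranks at most $q$, we obtain ratio $2q$ and, by a randomized algorithm, ratio $O(\log 2k)$. For sensor cover with ranges of size at most $q$, a randomized algorithm achieves $O(\log 2q)$, improving the bound $O(q)$ of Bollobás, Pritchard, Rothvoß and Scott.

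In multi-hop networks, forbidding preemption costs a factor $O(\log^2(2nk))$ when the network is a tree. In general graphs it can cost $\Omega(n^{1/4})$, even with one target.

**Keywords:** wireless sensor networks, matroid, polymatroid, non-preemptive scheduling, approximation algorithms

## 1 Introduction

Calinescu and Zelikovsky [5] introduced the Polymatroid Steiner Problem in order to prolong the life of a sensor network. Each sensor sees several targets but can monitor only one at a time. All targets must be monitored, and the data must reach a sink. The minimal sets of sensors that can monitor all targets are the bases of a matroid, so a schedule is a collection of trees, each spanning a base and each used for some time. A long schedule is found by solving a packing linear program with the method of [9].

Such a schedule may interrupt a sensor many times. We ask how much lifetime is lost when this is forbidden.

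Let $V$ be a set of $n$ sensors with batteries $b_v>0$. Let $r$ be the rank function of a polymatroid on $V$, given by an oracle. Thus $r$ is integer-valued, non-decreasing and submodular, and $r(\emptyset)=0$. We write

- $k=r(V)\ge1$, $\;q=\max_v r(v)$ and $\beta=\max_v b_v$;
- $r_A(Z)=r(A\cup Z)-r(A)$ and $d(A)=k-r(A)$;
- $\mathrm{cl}(A)=\{v: r_A(v)=0\}$ and $b(A)=\sum_{v\in A}b_v$.

A set $A$ is *spanning* if $d(A)=0$. Matroids are the case $q=1$. Until Section 4 the network is *single-hop*, meaning that every sensor reaches the sink directly.

**Non-preemptive polymatroid lifetime problem.** Give each sensor $v$ one half-open time interval, possibly empty, of length at most $b_v$. Maximize the lifetime $T$ such that the set $S(\tau)$ of sensors that are on at time $\tau$ is spanning for every $\tau\in[0,T)$.

In the target-monitoring application, a sensor may change its target while it stays on.

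Let $T^*$ be the preemptive optimum. This is the largest total weight of a family of spanning sets in which the sets containing each $v$ weigh at most $b_v$. With minima over non-spanning sets $A$, define

$$\mu=\min_A\frac{b(V\setminus A)}{d(A)},\qquad \lambda=\min_A\frac{\sum_v b_v\,r_A(v)}{d(A)} .$$

Every spanning set $B$ has $\sum_{v\in B}r_A(v)\ge d(A)$. Also $1\le r_A(v)\le q$ for $v\notin\mathrm{cl}(A)$. Hence

$$T^*\le\lambda\qquad\text{and}\qquad \mu\le\lambda\le q\mu. \tag{1}$$

With unit batteries the problem asks for disjoint spanning sets. Edmonds [6] showed that a matroid has $\lfloor\mu\rfloor$ of them. For polymatroids, Călinescu, Chekuri and Vondrák [4] obtained $(1-o(1))\lambda/\ln k$, and a bound that loses a factor $q$ appears in [18]. Unless $NP\subseteq DTIME(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $o(\log k)$ [7].

Unequal batteries are harder to handle. Schedules no longer split into independent time slots, and short sensors leave gaps on which long sensors are wasted. The earlier results that we know of concern two special kinds of rank function.

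The first kind is the transversal matroids of [5]. For these, the rounding of Lenstra, Shmoys and Tardos [12], in the covering form of Bezáková and Dani [1], gives lifetime $\mu-\beta$ by tying each sensor to one target. A general matroid has no targets to which sensors could be tied.

The second kind is coverage, where a sensor monitors all the targets in its range at once.

**Sensor cover problem.** This is the case in which $r(A)$ is the number of targets seen by $A$. Here $k$ is the number of targets, $q$ is the largest range size, and $\lambda$ is the least total battery seeing one target.

Buchsbaum et al. [3] introduced this problem and gave a logarithmic ratio. Gibson and Varadarajan [11] gave constant ratios for intervals and for translates of a convex polygon. Bollobás et al. [2] obtained lifetime $\Omega(\lambda/\log 2q)$ for unit batteries, but only $\Omega(\lambda/q)$ for arbitrary batteries.

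Section 2 contains our main result: lifetime $\max\{\mu-\beta,\ \mu/2\}$ is achievable for every polymatroid. It follows that forbidding preemption costs a matroid a factor of exactly 2 in the worst case. Section 3 achieves $\Omega(\lambda/\log 2k)$ for every polymatroid and $\Omega(\lambda/\log 2q)$ for sensor cover, both with arbitrary batteries. Section 4 treats multi-hop networks.

## 2 The Matroid Lifetime Problem

The arguments of this section hold for every polymatroid, and they are tight for matroids.

Fix $T>0$ and a list of sensors. *First-fit* handles the sensors in list order. Let $F(\tau)$, for $\tau\in[0,T)$, be the closure of the set of already handled sensors that are on at time $\tau$. We call $F$ the *profile*. The next sensor $v$ is treated as follows.

- If $v\in F(\tau)$ for all $\tau\in[0,T)$, then $v$ is *idle* and is not used.
- Otherwise $v$ is *busy*. It receives the interval $[t_v,t_v+b_v)$, where $t_v$ is the first time at which $v\notin F(t_v)$.

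**Lemma 1.** *First-fit has the following properties.*

*(a) When a busy sensor is placed, it raises the rank at every time of its interval that lies in $[0,T)$.*

*(b) Inserting a sensor anywhere in the list, or moving an idle sensor to an earlier position, does not shrink the final set $F(\tau)$ for any $\tau$.*

*Proof.* We show by induction that $F(\tau)$ is non-increasing in $\tau$. Put $t_v=T$ if $v$ is idle. Since $v\in F(\tau)$ for $\tau<t_v$, handling $v$ replaces $F$ by

$$F'(\tau)=\begin{cases}\mathrm{cl}(F(\tau)\cup\{v\}) & \text{if } \tau<t_v+b_v,\\ F(\tau)&\text{otherwise.}\end{cases} \tag{2}$$

This is again non-increasing. In particular $v\notin F(\tau)$ for all $\tau\in[t_v,T)$, which proves (a).

If $F\subseteq G$ at all times, then $t_v$ computed from $F$ is at most $t_v$ computed from $G$. By (2), $F'\subseteq G'$. Moreover $F\subseteq F'$. So inserting a sensor can only enlarge the profile at that point of the list and at all later points.

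Deleting an idle sensor changes nothing, and a move is a deletion followed by an insertion. This proves (b). ■

### 2.1 The Algorithm

With a bad order, first-fit may spend scarce sensors on work that idle sensors could have done. The algorithm in Figure 1 repairs the order by promoting idle sensors. Its use of levels, and of an empty level at the end, follows push-relabel methods; see Frank and Miklós [8] for their use in matroids.

> **Input:** $r$, $b$, $T$
> **Output:** a non-preemptive schedule and a set $X\subseteq V$
>
> 1. List the sensors arbitrarily and set $\ell(v)\leftarrow0$ for all $v$.
> 2. While first-fit leaves idle some sensor $v$ with $\ell(v)\le n$:
>
>    2.1 $\ell(v)\leftarrow\ell(v)+1$
>
>    2.2 Move $v$ to just after all other sensors of level at least $\ell(v)$.
> 3. Choose $p\in\{0,\dots,n\}$ such that no sensor has level $p$.
> 4. Return the first-fit schedule and $X=\{v:\ell(v)>p\}$.

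**Fig. 1.** Algorithm Promote.

The list is always sorted by non-increasing level, and Step 2.2 never moves a sensor later. There are at most $n(n+1)$ iterations. The value $p$ exists because there are only $n$ sensors. Every starting time is a sum of distinct batteries, so the algorithm runs in polynomial time.

**Lemma 2.** *The output of Promote satisfies the following.*

*(a) At every time in $[0,T)$, the sensors of $X$ that are on have closure $\mathrm{cl}(X)$.*

*(b) $\displaystyle b(V\setminus X)\le\int_0^T\big(r(S(\tau))-r(X)\big)\,d\tau+\beta\,d(X)$.*

*If $T$ and all batteries are integers, then $\beta$ can be replaced by $\beta-1$ in (b).*

*Proof.* Let $F_j$ be the profile of the prefix of the list formed by the sensors of level at least $j$. An iteration does one of three things to this prefix. It leaves the prefix unchanged, adds a sensor to it, or moves one of its idle sensors earlier. By Lemma 1(b), no set $F_j(\tau)$ ever shrinks.

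When $v$ is promoted from level $j$ to level $j+1$, it is idle, and all sensors before it have level at least $j$. So $v\in F_j(\tau)$ for all $\tau$, at that moment and ever after.

Apply this with $j=p$. Every sensor of $X$ lies in $F_p(\tau)$ for all $\tau$. Level $p$ is empty, so the prefix defining $F_p$ is exactly $X$. This proves (a).

Every sensor outside $X$ has level below $p\le n$, so it is busy. It also comes after all of $X$ in the list. By (a) and Lemma 1(a), at most $r(S(\tau))-r(X)$ such sensors are on at a time $\tau<T$. The integral in (b) therefore bounds the battery that they spend before time $T$.

The sensors outside $X$ whose intervals extend past $T$ are all on at a common time just before $T$. So there are at most $d(X)$ of them, and each spends at most $\beta$ after $T$. In the integer case all starting times are integers at most $T-1$, so each spends at most $\beta-1$ after $T$. ■

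**Theorem 1.** *For every polymatroid and all batteries, a non-preemptive schedule of lifetime $\max\{\mu-\beta,\ \mu/2\}$ can be found in deterministic polynomial time. For integer batteries, lifetime $\lfloor\mu\rfloor-\beta+1$ can also be achieved whenever this number is positive.*

*Proof.* The number $\mu$ is computable by parametric submodular minimization (see [16]). Suppose that $0<T\le\mu-\beta$, and run Promote. The definition of $\mu$ gives $b(V\setminus X)\ge(T+\beta)\,d(X)$. By Lemma 2(b),

$$\int_0^T\big(r(S(\tau))-r(X)\big)\,d\tau\ \ge\ T\,d(X).$$

The integrand is at most $d(X)$ and is piecewise constant on half-open intervals. Hence $r(S(\tau))=k$ throughout $[0,T)$. The integer statement follows in the same way with $\beta-1$ in place of $\beta$.

Now let $T=\mu/2$. Switch on the sensors of $Y=\{v:b_v\ge T\}$ at time 0. If $Y$ is spanning, we are done. Otherwise consider $r_Y$ on $V\setminus Y$. Its value of $\mu$ is at least $2T$ and its batteries are smaller than $T$, so the first part applies. ■

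With unit batteries and $q=1$, the last statement of Theorem 1 is Edmonds' theorem. Combining Theorem 1 with (1) gives the following.

**Corollary 1.** *In a single-hop network, non-preemptive lifetime $T^*/(2q)$ can be achieved in deterministic polynomial time. For a matroid, lifetime $\max\{T^*-\beta,\ T^*/2\}$ can be achieved.*

Both matroid bounds are tight. Take $m$ targets and $2m-1$ sensors with unit batteries, each of which sees every target and monitors one. Then $T^*=2-1/m$. In a non-preemptive schedule $S(0)$ and $S(1)$ are disjoint, so they cannot both contain $m$ sensors. The lifetime is therefore at most 1.

For the graphic matroid, Corollary 1 concerns links with limited durations. If links can be switched on only once, a graph can still be kept connected for half as long as with unrestricted switching.

## 3 The Polymatroid Lifetime Problem

To obtain logarithmic ratios, we place most sensors at random and use the others to fill the gaps. The main point is to fill each gap with sensors no longer than the gap.

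We use the following form of the sampling lemma of [4].

**Lemma 3.** *Let $U\subseteq V$, let $O_1,\dots,O_m$ be independent random subsets of $V$, and let $p_1,\dots,p_m\in[0,1]$. Suppose that*

$$\sum_i p_i\,\mathbf E\,r_A(O_i)\ge L\,d(A)\quad\text{for all }A\supseteq U.$$

*Add each $O_i$ to $U$ independently with probability $p_i$. The result fails to be spanning with probability at most $ke^{-L}$.*

*Proof.* For any fixed $A$, adding $O_i$ with probability $p_i$ gains expected rank $p_i\,\mathbf E\,r_A(O_i)$. Adding a Poisson($p_i$) number of independent copies of $O_i$ gains no more, by subadditivity. We may therefore make this replacement for each $i$ in turn without decreasing $\mathbf E\,d$.

Let the copies arrive at rates $p_i$ during $[0,1]$, and let $A_s$ be the set at time $s$. The hypothesis gives $\frac{d}{ds}\mathbf E\,d(A_s)\le-L\,\mathbf E\,d(A_s)$, so $\mathbf E\,d(A_1)\le ke^{-L}$. Markov's inequality finishes the proof. ■

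Both algorithms below begin with the same *normalization*.

1. Scale time so that the desired lifetime is 1.
2. Switch on all sensors with $b_v\ge1$ at time 0 and contract them, stopping if they are spanning. This does not decrease $\lambda$ or increase $k$ or $q$.
3. Round the other batteries down to powers of two. This at most halves $\lambda$.

A *dyadic interval* is an interval $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. To *place $v$ at random* is to give it a uniformly random dyadic interval of length $b_v$.

### 3.1 Arbitrary Polymatroids

**Theorem 2.** *For every polymatroid, all batteries, and any given $T\le\lambda/(6\ln k+8)$, a non-preemptive schedule of lifetime $T$ can be found in expected polynomial time.*

*Proof.* After normalization, $\lambda\ge3\ln k+4\ge1+\ln(16k^3)$. Put $\eta=1/(8k^2)$, and call a sensor *short* if $b_v\le\eta$.

*Reserves.* Let $H_0=\mathrm{cl}(\emptyset)$. For $a=1,2,\dots$, consider the short sensors outside $H_{a-1}$.

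If their total battery is at most $3\eta k$, let $P_a$ consist of all of them, put $m=a$, and stop.

Otherwise form $P_a$ by taking them in order of non-decreasing battery until the total exceeds $3\eta k$. Then $b(P_a)\le4\eta k$. Let $\beta_a\le\eta$ be the largest battery in $P_a$. Run Promote on the restriction of $r_{H_{a-1}}$ to $P_a$, with lifetime $2\eta$, and let $X_a$ be the returned set. Put $H_a=\mathrm{cl}(H_{a-1}\cup X_a)$.

The set $X_a$ is nonempty, since otherwise Lemma 2(b) would give $b(P_a)\le3\eta k$. By Lemma 2(a), the sensors of $X_a$ have a schedule on $[0,2\eta)$ that, together with $H_{a-1}$, spans $H_a$ at all times.

The sets $X_a\subseteq H_a\setminus H_{a-1}$ are disjoint. The rank of $H_a$ grows with $a$, so $m\le k+1$. Hence $P=P_1\cup\dots\cup P_m$ has $b(P)\le4\eta k(k+1)\le1$.

*Random placement.* Place every sensor outside $P$ at random, and let $B(\tau)$ be the set of these sensors that are on at time $\tau$. Since $r_A(v)\le d(A)$, every $A$ satisfies

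$$\sum_{v\notin P}b_v\,r_A(v)\ge(\lambda-1)\,d(A).$$

By Lemma 3, each $B(\tau)$ fails to be spanning with probability at most $ke^{1-\lambda}\le\eta/2$. Define

$$Z_a=\{\tau\in[0,1): B(\tau)\cup H_{a-1}\text{ is not spanning}\}.$$

Then $Z_1\supseteq\dots\supseteq Z_m$. With probability at least $1/2$, the measure of $Z_1$ is at most $\eta$. Repeat the placement until this holds.

*Filling the gaps.* The set $Z_a$ depends only on the randomly placed sensors outside $H_{a-1}$.

For $a=m$, these sensors all have batteries greater than $\eta$. So $Z_m$ is a union of dyadic intervals longer than $\eta$, and must be empty.

For $a<m$, they all have batteries at least $\beta_a$, by the choice of $P_a$. So $Z_a$ is a union of at most $\eta/\beta_a\le n$ dyadic intervals of length $\beta_a$. Number these intervals $0,1,\dots$. Translate onto the $i$-th of them the part of the schedule of $X_a$ that lies in $[2i\beta_a,(2i+1)\beta_a)$. These parts are separated by gaps of length $\beta_a$, so no sensor of $X_a$ meets two of them. Each sensor is therefore still used in a single interval.

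Finally, fix $\tau$ and let $a$ be the first index with $\tau\notin Z_a$. The schedules of $X_1,\dots,X_{a-1}$ are all running at time $\tau$, so together they span $H_{a-1}$. Since $B(\tau)\cup H_{a-1}$ is spanning, so is $S(\tau)$. ■

It is not necessary to know $\lambda$. By (1), one can try $O(\log2q)$ geometrically spaced values of $T$, with a bounded number of placements for each. This gives an $O(\log 2k)$-approximation with high probability.

### 3.2 Sensors with Small Ranges

We use two standard tools.

- *The algorithmic local lemma* [14]. Suppose that each bad event has probability at most $p$ and shares underlying independent variables with at most $D$ other events. If $ep(D+1)\le1$, an outcome avoiding all bad events is found after polynomially many resamplings in expectation.
- *McDiarmid's inequality* [13]. Suppose that changing any one of $m$ independent variables changes a function by at most $c$. Then the function exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/(mc^2))$.

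**Theorem 3.** *For sensor cover with arbitrary batteries and ranges of size at most $q$, a non-preemptive schedule of lifetime $\lambda/(100\ln(16q))$ can be found in expected polynomial time.*

*Proof.* Let $N_0$ be the least power of two that is at least $(16q)^8$, and put $L=3\ln N_0$. Then $4L\le100\ln(16q)$. So after normalization every remaining target is seen by total battery at least $2L$. For all $N\ge N_0$ we have

$$L+1\le N^{1/4}\qquad\text{and}\qquad q(L+1)N+1\le N^{3/2}. \tag{3}$$

Call a sensor *large* if $b_v\ge1/N_0$, and *small* otherwise. Each target $c$ is seen by total battery at least $L$ from one of the two kinds. Choose a minimal set $V_c$ of sensors of that kind that see $c$ and have $b(V_c)\ge L$. Then $b(V_c)\le L+1$. We cover $c$ using only $V_c$, so the two kinds can be treated separately.

*Large sensors.* Place them at random. If $V_c$ is large, then $c$ is uncovered on a given dyadic interval of length $1/N_0$ with probability at most $e^{-L}$. So $c$ is uncovered somewhere with probability at most $N_0e^{-L}=N_0^{-2}$. This event shares sensors with at most $q(L+1)N_0$ others. By (3), the local lemma gives a placement that covers all these targets at all times.

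*Small sensors.* Sort $V_c$ by non-increasing battery. Let $P_c$ be the shortest prefix with $b(P_c)\ge L/2$, and let $Q_c=V_c\setminus P_c$. Then $b(Q_c)\ge L/2-1$.

Each small sensor will be *reserved* with probability $1/2$, and otherwise placed at random. We fix these choices one battery size at a time, from long to short, and track two quantities:

- $u_c$, the measure of the times not yet covered by the placed sensors of $P_c$;
- $w_c$, the total battery reserved so far in $Q_c$.

Consider the round for battery size $1/N$, where $N>N_0$. Let $f$ and $g$ be the total batteries of this size in $P_c$ and $Q_c$. The new values satisfy

$$\mathbf E\,u'_c\le e^{-f/2}u_c,\qquad \mathbf E\,w'_c=w_c+g/2 .$$

Call $c$ *bad* if $u'_c$ exceeds its mean by $N^{-1/4}$, or if $w'_c$ falls below its mean by $N^{-1/4}$. Both quantities depend on at most $(L+1)N$ choices, each of which changes them by at most $1/N$. Hence

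$$\Pr[c\text{ is bad}]\le2\exp\!\big(-2\sqrt N/(L+1)\big)\le2\exp(-2N^{1/4}).$$

This event shares sensors with at most $q(L+1)N$ others. By (3) and $N\ge2^{32}$, the local lemma gives choices for this round with no bad target.

The errors of all rounds sum to at most $6N_0^{-1/4}$. At the end, therefore,

$$u_c\le e^{-L/4}+6N_0^{-1/4}\le\frac1{2q},\qquad w_c\ge\frac L4-\frac12-6N_0^{-1/4}\ge1 .$$

*Filling the gaps.* We distribute the reserved sensors by the grouping method of Shmoys and Tardos [17]. Sort the reserved sensors of $Q_c$ by non-increasing battery and cut them into consecutive groups of $q$. Only the last group may be incomplete.

Each sensor lies in at most $q$ groups over all targets. By Hall's theorem, the complete groups have distinct representatives. The battery of a representative is at least $1/q$ of the total battery of the next group. So the representatives assigned to $c$ have total battery at least

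$$\frac{w_c}{q}-\frac1{N_0}\ \ge\ \frac1{2q}\ \ge\ u_c .$$

Every sensor of $P_c$ is at least as long as every sensor of $Q_c$. So the times left uncovered by $P_c$ form a union of dyadic intervals at least as long as any representative of $c$. Take these representatives from long to short, and put each on an entirely uncovered dyadic interval of its length. Such an interval exists as long as any time is uncovered, and each step reduces the uncovered measure by the full battery. Hence $c$ ends up covered at all times. ■

Up to constant factors, Theorems 2 and 3 are best possible relative to $\lambda$. Let the sensors and the targets be the nonzero vectors of $\mathbb F_2^j$, with unit batteries, and let $v$ see $c$ when $\langle v,c\rangle=1$. Then $\lambda=q=2^{j-1}$ and $k<2^j$. Every cover has at least $j$ sensors, so even $T^*\le2\lambda/j$.

The theorems are also nearly best possible relative to $T^*$, as a classical intersecting family shows. Arrange $m^2$ sensors with unit batteries in $m$ rows of $m$. Introduce a target for each row, and a target for each choice of one sensor from every row. Each target is seen by exactly the sensors that define it.

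A set is a cover precisely when it meets every row and contains a whole row. Any two covers intersect, so the non-preemptive optimum is 1. A random row together with a random sensor from each row uses each sensor with probability at most $2/m$, so $T^*\ge m/2$. Since $q\le k=m^m+m$, the ratio is $\Omega(\log k/\log\log k)$, and hence also $\Omega(\log q/\log\log q)$.

## 4 The Multi-Hop Lifetime Problem

We now restore the connectivity requirement of [5]. The sensors and a sink $s$ with unlimited energy are the vertices of a graph. At every time, the sensors that are on must form, together with $s$, a subgraph in which the component of $s$ contains a spanning set. The preemptive optimum $T^*$ is the value of the corresponding packing of trees.

One class of networks reduces to the preceding sections. Suppose that a connected network has $g$ mains-powered gateways, including the sink, and that every tree must contain all of them. Suppose also that no two sensors are adjacent and that each sensor is adjacent to at most $\delta$ gateways.

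Let $r'(A)$ be the decrease in the number of components when the sensors of $A$ are added to the graph on the gateways. The feasible sets are exactly the spanning sets of the polymatroid $r+r'$. Corollary 1 and Theorem 2 therefore give ratios $2(q+\delta-1)$ and $O(\log(k+g))$.

Next we consider tree networks. We apply the rounding of Garg, Konjevod and Ravi [10] at all times at once, by nesting intervals. For related rounding with submodular objectives, see Rohwedder and Zenklusen [15].

Consider a rooted tree whose nodes are disjoint sets of sensors. Give each node $u$ a number $z_u>0$, non-increasing away from the root. The random set $R_u$ is the union of $u$ and the sets $R_i$ of some of its children. Each child $i$ is included independently with probability $z_i/z_u$.

**Lemma 4.** *Suppose that the subtree at $u$ has at most $h$ levels. Let $B$ be a random set of sensors of this subtree. Assume that for each node $v$ of the subtree, $B$ meets the subtree at $v$ with probability at most $z_v/z_u$. Then every polymatroid rank function $f$ satisfies $\mathbf E f(B)\le h\,\mathbf E f(R_u)$.*

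*Proof.* If $h=1$, then $B\subseteq u=R_u$. For $h>1$, let $R$ be a copy of $R_u$ independent of $B$. Let $B_i$ be the part of $B$ in the subtree at child $i$, and put $p_i=z_i/z_u$.

Divide the probabilities of the nonempty values of $B_i$ by $p_i$, and give the remaining probability to the empty set. The result satisfies the hypothesis for the subtree at $i$. Apply induction to $f_R$, with an independent copy $R'_i$ of $R_i$:

$$\mathbf E f(B)\le\mathbf E f(R)+\sum_i\mathbf E f_R(B_i)\le\mathbf E f(R)+(h-1)\sum_i p_i\,\mathbf E f_R(R'_i).$$

Build $R$ by starting with $u$ and considering the children in order. By submodularity, $p_i\,\mathbf E f_R(R'_i)$ is at most the expected gain at child $i$. These gains sum to at most $\mathbf E f(R)$. ■

**Theorem 4.** *Suppose that the network is a tree. For every polymatroid and all batteries, a given preemptive schedule of lifetime $T_0$ can be converted in expected polynomial time into a non-preemptive schedule of lifetime $\Omega(T_0/\log^2(2nk))$.*

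*Proof.* Root the network at $s$. Let $x_v$ be the fraction of the given schedule during which $v$ belongs to the tree in use. Then $x_vT_0\le b_v$, and $x$ is non-increasing away from $s$.

Delete the sensors with $x_v<1/(2n)$. At least half of the schedule avoids all of them. Let $B$ be the tree in use at a random time of that part. Let $z_v$ be the least power of two that is at least $2x_v$. Then $\Pr[v\in B]\le z_v\le4x_v$.

Merge adjacent vertices with equal $z$ into single nodes. Since $1/n\le z_v\le2$, the resulting tree has at most $h=\lfloor\log_2n\rfloor+2$ levels. Let $\gamma$ be the least power of two that is at least $h\ln(2nk)$, and put $y_v=\min\{1,\gamma z_v\}$.

Take $T=T_0/(4\gamma)$ as the unit of time. Working down from the root, give each node $v$ a uniformly random dyadic interval of length $y_v$ inside the interval of its parent. The batteries suffice, because $y_vT\le x_vT_0$. Every sensor that is on is connected to $s$.

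Let $U$ be the set of sensors with $y_v=1$, and let $i$ range over the topmost nodes with $y_i<1$. At a fixed time, the set of sensors that are on consists of $U$ and independent sets $R_i$, each present with probability $\gamma z_i$. Let $B_i$ be the part of $B$ in the subtree at $i$.

For $A\supseteq U$, subadditivity and Lemma 4, with the same rescaling as in its proof, give

$$d(A)=\mathbf E\,r_A(B)\le\sum_i\mathbf E\,r_A(B_i)\le h\sum_i z_i\,\mathbf E\,r_A(R_i).$$

By Lemma 3, the schedule fails at this time with probability at most $ke^{-\gamma/h}\le1/(2n)$. It is constant on each of at most $n$ dyadic intervals, so it succeeds at all times with probability at least $1/2$. Repeat until it does. ■

On trees, the algorithm of [5] combined with [9] finds a preemptive schedule within a polylogarithmic factor of $T^*$. Theorem 4 thus gives a polylogarithmic approximation for the non-preemptive problem on trees.

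No such conversion exists in general graphs.

**Theorem 5.** *There are networks with $n$ sensors and one target in which every non-preemptive schedule has lifetime $O(T^*/n^{1/4})$.*

*Proof.* Take sensors $a_1,\dots,a_m$ adjacent to the sink, and sensors $c_1,\dots,c_m$ that see the target. All of these have battery $m$. For each pair $(i,j)$, add a relay $w_{ij}$ with battery 1, adjacent to $a_i$ and $c_j$. Thus $n=m^2+2m$. Using each path $s,a_i,w_{ij},c_j$ for one unit of time shows that $T^*\ge m^2$.

Consider a non-preemptive schedule of lifetime $T$. At every time, some triple $a_i,w_{ij},c_j$ is on. Take $\lfloor T/m\rfloor$ consecutive windows of length $m$ in $[0,T)$.

Each window needs at least $m$ relays. If it uses $\alpha$ of the sensors $a_i$ and $\alpha'$ of the sensors $c_j$, then $\alpha\alpha'\ge m$, and so $\alpha+\alpha'\ge2\sqrt m$. Each of these $2m$ sensors meets at most two windows. Hence $2\sqrt m\,\lfloor T/m\rfloor\le4m$, which gives $T\le3m^{3/2}$. ■

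## 5 Conclusion

In a single-hop network governed by a matroid, switching each sensor on only once costs at most a factor of 2 and at most one battery. Neither bound can be improved. With arbitrary batteries, the cost is $O(\min\{q,\log2k\})$ for single-hop polymatroids and $O(\log2q)$ for sensor cover. With multi-hop routing it is polylogarithmic on trees and can be polynomial in general graphs.

Two questions remain open here. We have not extended the $O(\log2q)$ bound for arbitrary batteries from sensor cover to all polymatroids. Also, the factor 2 for matroids is tight against the preemptive optimum, and we do not know whether the non-preemptive optimum itself can be approximated more closely.
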